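\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ten}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Stronger Inheritance Properties of Hankel Tensors:\\ From Semi-Definiteness to Definiteness and Sums of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ding, Qi and Wei proved that positive semi-definiteness, positive definiteness and the sum-of-squares (SOS) property each pass from a Hankel tensor of even order $m$ to the Hankel tensor of order $qm$ with the same generating vector. We obtain the two stronger conclusions from the weakest hypothesis. Suppose that the lower-order tensor is only positive semi-definite. Then for every $q\ge2$ the higher-order tensor is positive definite, unless the associated Hankel matrix is positive semi-definite with rank below the dimension of that tensor. Our main result is that the higher-order tensor is SOS once $q$ exceeds a bound that depends on $m$ but not on the dimension. Each square can be taken to involve only two linear forms, and the tensor is comparable to a strong Hankel tensor within the factor $2^{5m}$. Finally, we disprove the third inheritance property conjectured by Ding, Qi and Wei, for every odd order $m\ge3$.
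\end{abstract}

\section{Introduction}

Positive semi-definite Hankel matrices describe truncated moment sequences on the line. Positive semi-definite Hankel tensors form larger cones, dual to the cones of sums of even powers of binary forms \cite{Reznick}. A single sequence generates Hankel tensors of several orders, and an inheritance property tells what positivity at one order implies at another.

Let ${\bf h}=(h_0,\dots,h_N)^\top\in\R^{N+1}$ with $N$ even. For each divisor $m$ of $N$, the \emph{Hankel tensor} $\ten H_m$ with \emph{generating vector} ${\bf h}$ has order $m$, dimension $N/m+1$, and induces the form
$$
\ten H_m{\bf x}^m=\sum_{i_1,\dots,i_m=0}^{N/m}h_{i_1+\dots+i_m}x_{i_1}\cdots x_{i_m}.
$$
The tensor is called \emph{positive semi-definite}, \emph{positive definite} or \emph{SOS} when this form is nonnegative, positive away from the origin, or a sum of squares of polynomials. The matrix $\ten H_2$ is the \emph{associated Hankel matrix}. When it is positive semi-definite, we call ${\bf h}$ and the tensors it generates \emph{strong}. A real number $\lambda$ is an \emph{H-eigenvalue} of $\ten H_m$ \cite{Qi05} if some real ${\bf x}\ne{\bf 0}$ satisfies $\partial(\ten H_m{\bf x}^m)/\partial x_i=m\lambda x_i^{m-1}$ for all $i$.

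Strong Hankel tensors of even order are positive semi-definite by Qi \cite{Qi15}, and SOS by Li, Qi and Xu \cite{LQX}. Ding, Qi and Wei \cite{DQW} extended both results by their first inheritance property: if $m$ is even and $\ten H_m$ is positive semi-definite, positive definite or SOS, then $\ten H_{qm}$ has the same property. Qi, Cui and Xu \cite{QCX} added to this list the property of being a sum of powers of linear forms, and asked for conditions under which a positive semi-definite Hankel tensor is SOS. In these inheritance theorems the conclusion repeats the hypothesis. The passage from semi-definiteness to the SOS property has been made for special families, such as certain generalized anti-circulant tensors \cite{LQW} and the classes studied in \cite{CLQ,WLQX}.

In this paper we assume only that $\ten H_m$ is positive semi-definite. Our first result is that $\ten H_{qm}$ is then positive definite for every $q\ge2$, with an exactly described exception consisting of strong Hankel tensors of low rank. The smallest non-matrix case, $m=4$ and $N=8$, is essentially contained in the study of binary octics by Kowalczyk and Vill \cite[Section 3]{KV}.

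Our second and main result is that, in every dimension,
$$
\ten H_m\text{ is positive semi-definite and } qm\ge\exp(100m^2)\quad\Longrightarrow\quad\ten H_{qm}\text{ is SOS}.
$$
In fact each square depends on only two linear forms, which is the least possible number unless ${\bf h}$ is strong. The extremal H-eigenvalues of $\ten H_{qm}$ also agree with those of a strong Hankel tensor up to the factor $2^{5m}$. The threshold is very large and has not been optimized; its significance is that it does not involve the dimension. The SOS property for smaller $q\ge2$ is left open.

Lastly, Ding, Qi and Wei conjectured that the absence of negative H-eigenvalues is also inherited from an odd order. We give a counterexample for each odd $m\ge3$.

Section 2 recalls the description of Hankel tensors by linear functionals and proves the result on definiteness. Section 3 proves the result on sums of squares, by approximating a root of a positive polynomial with an error independent of its degree. Section 4 contains the counterexample and a new conjecture.

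\section{The Inheritance of Definiteness}

In this section we determine when the higher-order form can have a nontrivial real zero.

\subsection{Hankel Tensors as Linear Functionals}

Let $P_n$ be the space of real polynomials in $t$ of degree at most $n$. Define $L=L_{\bf h}$ on $P_N$ by $L(t^i)=h_i$, and associate with a vector ${\bf x}$ the polynomial $x(t)=\sum_ix_it^i$. The convolution formula of \cite{DQW} then reads
\begin{equation}\label{eq_conv}
\ten H_m{\bf x}^m=L(x^m),\qquad x\in P_{N/m}.
\end{equation}
A nonnegative univariate polynomial is a sum of two squares. Hence ${\bf h}$ is strong if and only if $L$ is nonnegative on all nonnegative polynomials in $P_N$.

We shall use the augmented Vandermonde decomposition \cite[Section 3]{DQW}. It states that if ${\bf h}$ is strong and $\ten H_2$ has rank $r$, then $L$ is a positive combination of $r$ functionals, each of which is either evaluation at a real point or extraction of the coefficient of $t^N$. Thus a strong Hankel form of even order is a sum of $r$ powers of linear forms. In homogeneous terms, a functional on binary forms of even degree that is nonnegative on squares is a finite sum of evaluations at points of $\R^2$.

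Only multiples of $m$ can inherit semi-definiteness from order $m$. Indeed, let $m$ and $M$ be even divisors of $N$ with $m\nmid M$. The order of vanishing at $0$ shows that $t^M$ is not a sum of $m$th powers. The sums of $m$th powers in $P_N$ form a closed convex cone \cite[Theorem 3.6]{Reznick}, so there is an ${\bf h}$ with $\ten H_m$ positive semi-definite and $L(t^M)<0$. In particular, taking $M=2$, positive semi-definite Hankel tensors that are not strong exist for every even order $m\ge4$ and every dimension at least two.

\subsection{Semi-Definite Implies Definite}

We first need a fact about the coefficients of powers.

\begin{lemma}\label{lem_sign}
Let $q\ge2$ and $0<s<qm$. As $c$ ranges over $P_q$, the coefficient of $t^s$ in $c(t)^m$ takes both signs.
\end{lemma}

\begin{proof}
There is an $i$ with $0\le i\le q-2$ and $0<s-im<2m$. Taking $c$ to be $t^i$ times a quadratic reduces the claim to $q=2$. Reversing the coefficients reduces it further to $s\le m$. For $c=(1+\frac{\xi-1}2t)(1+\frac{\xi+1}2t)$, the coefficient is
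$$
\sum_{k=0}^s\binom mk\binom m{s-k}\Big(\frac{\xi-1}2\Big)^k\Big(\frac{\xi+1}2\Big)^{s-k}.
$$
This is the Jacobi polynomial of degree $s$ for the weight $(1-\xi^2)^{m-s}$ on $[-1,1]$. It is nonzero and orthogonal to the constants, so it changes sign.
\end{proof}

\begin{theorem}\label{thm_pd}
Let $m$ be even, $q\ge2$, $d\ge1$ and $N=qmd$. Suppose that $\ten H_m$ is positive semi-definite. Then $\ten H_{qm}$ fails to be positive definite if and only if $\ten H_2$ is positive semi-definite of rank at most $d$.
\end{theorem}

\begin{proof}
Write $M=qm$. If $\ten H_2$ is positive semi-definite of rank at most $d$, then $\ten H_M{\bf y}^M$ is a sum of at most $d$ powers of linear forms in $d+1$ variables. It therefore has a nontrivial zero.

Conversely, suppose that $\ten H_M$ is not positive definite. Since $L(y^M)=L((y^q)^m)\ge0$ on $P_d$, some nonzero $y\in P_d$ has $L(y^M)=0$. Choose $a\in\R$ with $y(a)\ne0$. The bijections $p\mapsto t^np(a+1/t)$ of the spaces $P_n$ respect products, so after applying them we may assume $\deg y=d$.

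Let $j$ be the least integer in $[1,M]$ such that $L$ vanishes on $y^jP_{(M-j)d}$. Suppose that $j\ge2$, and put $s=M-j+1$, so that $0<s<M$. Take $z\in P_d$ and $c=\sum_ic_it^i\in P_q$, and write $c^m=\sum_i\gamma_it^i$. For $\tau>0$ we have
$$
0\le L\Big(\Big(\sum_{i=0}^qc_i\tau^iz^iy^{q-i}\Big)^m\Big)=\sum_{i=0}^M\gamma_i\tau^iL(z^iy^{M-i}).
$$
The terms with $i<s$ vanish by the choice of $j$. Letting $\tau\to0$ gives $\gamma_sL(z^sy^{j-1})\ge0$, and hence $L(z^sy^{j-1})=0$ by Lemma \ref{lem_sign}. The powers $z^s$ span $P_{sd}$, which contradicts the minimality of $j$. Thus $L$ vanishes on $yP_{N-d}$. The kernel of $\ten H_2$ then contains $yP_{N/2-d}$, so its rank is at most $d$.

It remains to show that $L(p^2)\ge0$ for $p\in P_{N/2}$. For all but finitely many $\eta>0$, the polynomial $f=p^2+\eta$ has no common root with $y$. Near each root of $y$ choose a holomorphic $m$th root of $f$, taking the positive one at real roots and conjugate ones at conjugate roots. Hermite interpolation gives a real polynomial $x$ of degree less than $d$ such that $y$ divides $f-x^m$. Hence $L(f)=L(x^m)\ge0$, and we let $\eta\to0$.
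\end{proof}

The condition $q\ge2$ cannot be dropped. The vector $(0,0,1,0,0)^\top$ is not strong, and it generates the form $6x_0^2x_1^2$, which is semi-definite but not definite.

\section{The Inheritance of a Sum-of-Squares Decomposition}

Throughout this section, $m$ is even, $M$ is a multiple of $m$, $N=Md$ with $d\ge1$ arbitrary, and
\begin{equation}\label{eq_const}
M\ge\exp(100m^2),\qquad \varepsilon=2^{-5m},\qquad \delta=\exp(-6m^2).
\end{equation}
Note that $\delta<(\varepsilon/32)^m$. Let $\ten B$ be the cone of finite sums
$$
\sum_jg_j({\bf a}_j^\top{\bf y},{\bf b}_j^\top{\bf y})^2,
$$
where ${\bf a}_j,{\bf b}_j\in\R^{d+1}$ and the $g_j$ are real binary forms of degree $M/2$. This cone is closed. Indeed, each pair ${\bf a}_j,{\bf b}_j$ can be taken orthonormal, so the single squares with mean $1$ on the unit sphere form a compact set, and its convex hull avoids $0$.

We argue by duality. A functional that is nonnegative on $\ten B$ determines a polynomial $F\in P_N$, and we must show that $L(F)\ge0$. We first prove that $L$ is nonnegative on all polynomials close in ratio to a power $G^{m/2}$ with $G\ge0$. We then prove in two steps that $F$ is close to such a power.

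\subsection{A Domination Inequality}

We use the matrix Fej\'er--Riesz theorem in the following form \cite{Jak,CLR}: a real symmetric $n\times n$ matrix polynomial that is positive semi-definite at every $t\in\R$ equals $QQ^\top$ for a real $n\times2n$ matrix polynomial $Q$.

\begin{lemma}\label{lem_dom}
Let $\ten H_m$ be positive semi-definite and let $G\in P_{2N/m}$ be nonnegative. If $R\in P_N$ and $|R|\le G^{m/2}$ on $\R$, then $|L(R)|\le2^{4m}L(G^{m/2})$.
\end{lemma}

\begin{proof}
Let $a$ be a real polynomial with $a^2\le G$, and write $G=a^2+b^2+c^2$. Then $a,b,c\in P_{N/m}$, so the ternary form $\varphi(\xi)=L((\xi_1a+\xi_2b+\xi_3c)^m)$ is nonnegative. As in Hilbert's identity, the mean of $(\xi^\top{\bf v})^m$ over the unit sphere of $\R^3$ is $\|{\bf v}\|_2^m/(m+1)$. The mean of $\varphi$ is therefore $L(G^{m/2})/(m+1)$.

Ternary forms of degree $m$ make up a rotation-invariant space of dimension $D=(m+1)(m+2)/2$. Its reproducing kernel for the uniform probability measure on the sphere equals $D$ on the diagonal, and so is bounded by $D$. Thus $\varphi(1,0,0)$ is at most $D$ times the mean of $\varphi$, that is,
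$$
0\le L(a^m)\le\frac{m+2}2L(G^{m/2}).
$$
If $a_1^2,\dots,a_m^2\le G$, we apply this to the polynomials $\frac1m\sum_i\pm a_i$ in the polarization identity
$$
a_1\cdots a_m=\frac1{2^mm!}\sum_{\sigma\in\{\pm1\}^m}\sigma_1\cdots\sigma_m\Big(\sum_i\sigma_ia_i\Big)^m.
$$
Since $m^m/m!\le e^m$, we get $|L(a_1\cdots a_m)|\le e^m\frac{m+2}2L(G^{m/2})$.

Now let $U$ be a real polynomial with $U^2\le G^j$, where $j\ge2$. Factoring the positive semi-definite matrix
$\left[\begin{smallmatrix}G&U\\U&G^{j-1}\end{smallmatrix}\right]$
as $QQ^\top$ gives $U=\sum_{i=1}^4a_iU_i$ with $a_i^2\le G$ and $U_i^2\le G^{j-1}$. Starting from $R^2\le G^m$ and iterating, we write $R$ as a sum of $4^{m-1}$ products $a_1\cdots a_m$ with all $a_i^2\le G$. The lemma follows because $4^{m-1}e^m\frac{m+2}2\le2^{4m}$.
\end{proof}

\subsection{A Holomorphic Root}

Let $F$ be a polynomial of degree $N$ that is positive on $\R$. Write $F(z)=E(z)\overline{E(\bar z)}$, where the polynomial $E$ has all its zeros in the open lower half-plane, and put
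$$
\Theta=F/E^2,\qquad\Omega=\{z:\Im z\ge0,\ |\Theta(z)|>\delta\}.
$$
The function $\Theta$ is a finite Blaschke product. Its modulus is at most $1$ in the upper half-plane, equals $1$ on $\R$, and tends to $1$ at infinity. Call $F$ \emph{admissible} if there is a continuous function $\Phi$ on $\Omega$ with $\Phi^{m/2}=F$ and $\Phi>0$ on $\R$. Since $F$ has no zeros in $\Omega$, such a $\Phi$ extends holomorphically to a neighborhood of each point of $\Omega$.

Let ${\bf v}(t)=(1,t,\dots,t^d)^\top$.

\begin{lemma}\label{lem_root}
Let $\Lambda$ be a linear functional on the real forms of degree $M$ in ${\bf y}\in\R^{d+1}$. Suppose that $\Lambda\ge0$ on $\ten B$ and that $\Lambda(({\bf a}^\top{\bf y})^M)>0$ for all real ${\bf a}\ne{\bf 0}$. Then $F(t)=\Lambda(({\bf v}(t)^\top{\bf y})^M)$ is admissible.
\end{lemma}

\begin{proof}
Clearly $F$ is positive on $\R$ and has degree $N$. We attach to each $z$ a planar convex set $K(z)$. For $z\in\Omega$ this set will be so thin that its direction selects a root of $\Theta(z)$.

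\emph{Step 1: the sets $K(z)$.} Extend $\Lambda$ complex-linearly. For real ${\bf a},{\bf b}$, the functional $g\mapsto\Lambda(g({\bf a}^\top{\bf y},{\bf b}^\top{\bf y}))$ on binary forms is nonnegative on squares. By Section 2.1 there are finitely many $w_j\in\mathbb C$ with
\begin{equation}\label{eq_binary}
\Lambda\big((\alpha\,{\bf a}^\top{\bf y}+\beta\,{\bf b}^\top{\bf y})^M\big)=\sum_j(\alpha\Re w_j+\beta\Im w_j)^M\qquad(\alpha,\beta\in\mathbb C).
\end{equation}
By Minkowski's inequality, $\|{\bf a}\|=\Lambda(({\bf a}^\top{\bf y})^M)^{1/M}$ is a norm on $\R^{d+1}$. Let $\|\cdot\|_*$ be its dual norm.

Choose $O$ holomorphic near the closed upper half-plane with $O^M=E^2$. Then ${\bf f}(z)={\bf v}(z)/O(z)$ is holomorphic and bounded for $\Im z\ge0$. Define
$$
K(z)=\{{\bf u}^\top{\bf f}(z):{\bf u}\in\R^{d+1},\ \|{\bf u}\|_*\le1\},\qquad r(z)=\max_{w\in K(z)}|w|.
$$
The set $K(z)\subset\mathbb C$ is compact, convex and symmetric about $0$, and $r$ is positive and continuous. For real $t$ we have $\|{\bf v}(t)\|=|O(t)|$, so $K(t)$ is the segment with endpoints $\pm|O(t)|/O(t)$.

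Write ${\bf f}(z)={\bf a}+\ii{\bf b}$ and take the $w_j$ from \eqref{eq_binary}. Then
\begin{equation}\label{eq_support}
\Theta(z)=\sum_jw_j^M,\qquad\max_{w\in K(z)}\Re(e^{-\ii\theta}w)=\Big(\sum_j\big(\Re(e^{-\ii\theta}w_j)\big)^M\Big)^{1/M}.
\end{equation}
Comparing support functions by H\"older's inequality, we find
\begin{equation}\label{eq_K}
K(z)=\Big\{\sum_jc_jw_j:\ c_j\in\R,\ \sum_j|c_j|^{M/(M-1)}\le1\Big\}.
\end{equation}

\emph{Step 2: a bound on the width.} For $|\zeta|\le1$, termwise integration gives
$$
J(\zeta):=\frac1\pi\int_0^\pi\log|1-e^{\ii\theta}\zeta|\,d\theta=\frac2\pi\Im\sum_{n\ge1\text{ odd}}\frac{\zeta^n}{n^2}.
$$
So $J$ is odd and vanishes for real $\zeta$. For nonreal $\zeta$, the formula $n^{-2}=\int_0^1s^{n-1}\log(1/s)\,ds$ yields
$$
J(\zeta)=\frac{\Im\zeta}\pi\int_0^1\Big(\frac1{|1-s\zeta|^2}+\frac1{|1+s\zeta|^2}\Big)\log\frac1s\,ds.
$$
The bracket is at least $2/|1-s^2\zeta^2|\ge1$, so the integral is at least $1$. With $\rho=|1-\zeta|$ we also have $|1-s\zeta|\le1-s+\rho$ and $\log(1/s)\ge1-s$. Hence the integral is at least $\int_0^1x(x+\rho)^{-2}dx\ge\log(1/\rho)-1$.

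For real ${\bf u}_1,{\bf u}_2$ in the dual unit ball, let
$$
V(z)=\frac1\pi\int_0^\pi\log\big|{\bf u}_1^\top{\bf f}(z)-e^{\ii\theta}{\bf u}_2^\top{\bf f}(z)\big|\,d\theta.
$$
Since $J$ vanishes on $[-1,1]$, for real $t$ we have $V(t)=\log\max_k|{\bf u}_k^\top{\bf f}(t)|\le0$. For each $\theta$, the integrand is the logarithm of the modulus of a bounded holomorphic function, so it is at most the Poisson integral of its boundary values. It is also bounded above uniformly in $\theta$. Fubini's theorem gives $V\le0$ for $\Im z\ge0$.

Fix $z$, write $r=r(z)$, choose $w_*\in K(z)$ with $|w_*|=r$, and let $K'=K(z)/w_*$. We have shown that $\log r+J(\pm\zeta)\le0$ for all $\zeta\in K'$. Therefore $r\le1$ and
\begin{equation}\label{eq_width}
|\Im\zeta|\cdot\max\Big\{1,\ \log\frac1{|1-\zeta|}-1\Big\}\le\pi\log\frac1r\qquad(\zeta\in K',\ \zeta\ne1).
\end{equation}

\emph{Step 3: the argument of $\Theta$.} Now let $z\in\Omega$ and put $\ell=\log M$. By \eqref{eq_const}, $\ell\ge400$ and $\log(1/\delta)\le0.06\,\ell$. Averaging the $M$th power of the support function in \eqref{eq_support} over $\theta$ gives
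$$
r^M\ge2^{-M}\binom M{M/2}\sum_j|w_j|^M\ge\frac\delta{M+1}.
$$
Thus $M\log(1/r)\le1.1\,\ell$, and \eqref{eq_width} shows that $\sigma:=\max_{\zeta\in K'}|\Im\zeta|\le4\ell/M$.

Write $w_j/w_*=\zeta_j=\xi_j+\ii\eta_j$. By \eqref{eq_support}, $\sum_j\xi_j^M=1$ and $\sum_j\eta_j^M=\sigma^M$. Minkowski's inequality with exponent $M/2$ gives
$$
\sum_j|\zeta_j|^M\le(1+\sigma^2)^{M/2}\le\exp(8\ell^2/M)\le1.01.
$$
Hence $\delta\le1.01\,r^M$, which improves our bound to $M\log(1/r)\le0.061\,\ell$. If $\zeta\in K'$ and $\Re\zeta\ge1-1/M$, then $|1-\zeta|\le(1+4\ell)/M$, so the maximum in \eqref{eq_width} is at least $0.9\,\ell$. Consequently
\begin{equation}\label{eq_tip}
\zeta\in K',\quad\Re\zeta\ge1-\frac1M\qquad\Longrightarrow\qquad|\Im\zeta|\le\frac1{4M}.
\end{equation}

The support function of $K'$ is maximal at $\theta=0$, so $\sum_j\xi_j^{M-1}\eta_j=0$. One of the index sets $\{j:\xi_j\eta_j>0\}$ and $\{j:\xi_j\eta_j\le0\}$, call it $A$, satisfies $\alpha:=\sum_{j\in A}\xi_j^M\ge1/2$. By \eqref{eq_K}, the point $\zeta=\alpha^{-(M-1)/M}\sum_{j\in A}\xi_j^{M-1}\zeta_j$ lies in $K'$. It has
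$$
\Re\zeta=\alpha^{1/M}\ge1-\frac1M,\qquad|\Im\zeta|\ge\frac12\sum_j|\xi_j^{M-1}\eta_j|.
$$
So \eqref{eq_tip} gives $M\sum_j|\xi_j^{M-1}\eta_j|\le1/2$. When $\xi_j\ne0$, the number $\zeta_j^M$ has argument $M\arctan(\eta_j/\xi_j)$, because $M$ is even. It follows that
$$
|\zeta_j^M-\xi_j^M|\le|\zeta_j|^M-\xi_j^M+M|\xi_j^{M-1}\eta_j|,
$$
and this also holds when $\xi_j=0$. Summing over $j$, we obtain
\begin{equation}\label{eq_theta}
|\Theta(z)/w_*^M-1|\le0.51.
\end{equation}

\emph{Step 4: the choice of a root.} Call $w\in K(z)$ \emph{long} if $|w|\ge(1-\frac1{2M})r(z)$. For a long $w$, choose the sign in $\zeta=\pm w/w_*$ so that $\Re\zeta\ge0$. Then $(\Re\zeta)^2\ge(1-\frac1{2M})^2-\sigma^2\ge(1-\frac1M)^2$, and \eqref{eq_tip} gives $|\arg\zeta|\le0.3/M$. Using the principal power, set
$$
\vartheta(z)=w_*^2\,\big(\Theta(z)/w_*^M\big)^{2/M}.
$$
Since $\arcsin0.51<0.6$, it follows from \eqref{eq_theta} that
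\begin{equation}\label{eq_branch}
\vartheta(z)^{M/2}=\Theta(z),\qquad|\arg(\vartheta(z)/w^2)|<2/M\quad\text{for every long }w\in K(z).
\end{equation}
Distinct $(M/2)$th roots differ in argument by at least $4\pi/M$. So $\vartheta(z)$ does not depend on the choice of $w_*$.

Given $z_0\in\Omega$, choose ${\bf u}$ in the dual unit ball with $|{\bf u}^\top{\bf f}(z_0)|=r(z_0)$. For $z\in\Omega$ near $z_0$, the point $w(z)={\bf u}^\top{\bf f}(z)$ is long. By \eqref{eq_branch}, $\Theta/w^M$ then has argument in $(-1,1)$ and $\vartheta=w^2(\Theta/w^M)^{2/M}$. Thus $\vartheta$ is continuous on $\Omega$. On $\R$ we have $w_*^M=\Theta$, so $\vartheta=|O|^2/O^2$ there. The function $\Phi=(O^2\vartheta)^{M/m}$ is therefore positive on $\R$, and $\Phi^{m/2}=E^2\Theta=F$.
\end{proof}

\subsection{Polynomial Approximation of the Root}

Approximation of a high power of a norm by a homogeneous polynomial, with small relative error, was obtained in the plane by Varj\'u \cite{Varju} and by Benko and Kro\'o \cite{BK}. Colbrook \cite{Colbrook} recently treated every fixed dimension. We need such an approximation only along the curve ${\bf v}(t)$, but uniformly in $d$, and we give a separate argument. The general plan of combining duality, level sets of a Blaschke product and a subharmonic auxiliary function is borrowed from the proofs of the corona theorem by Carleson and Wolff (see \cite{Garnett}).

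\begin{lemma}\label{lem_approx}
If $F$ is admissible, then there is a $G\in P_{2N/m}$ with $|G-F^{2/m}|\le\varepsilon F^{2/m}$ on $\R$.
\end{lemma}

\begin{proof}
Put $n=2N/m$. The required inequality at $n+1$ distinct points confines $G$ to a compact set. So it suffices to satisfy it on an arbitrary finite set of distinct real points $t_k$. By linear programming duality, this amounts to the following claim: if real numbers $\nu_k$ satisfy $\sum_k\nu_kp(t_k)=0$ for all $p\in P_n$, then
\begin{equation}\label{eq_dual}
\Big|\sum_ka_k\Big|\le\varepsilon\sum_k|a_k|,\qquad\text{where }a_k=\nu_k\Phi(t_k).
\end{equation}

Let $C(z)=\sum_k\nu_k/(t_k-z)$, which is $O(|z|^{-n-2})$ at infinity. On $\Omega\setminus\{t_k\}$ define
$$
\psi=\Phi C,\qquad\kappa=-\frac1m\log|\Theta|\ge0,\qquad W=\sqrt{(\Im\psi)^2+|\psi|^2\sinh^2\kappa}.
$$
Then $|\psi|\sinh\kappa\le W\le|\psi|\cosh\kappa$. Locally $\kappa=\Im\gamma$ with $\gamma$ holomorphic, and a direct expansion shows that
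$$
W^2=\big(\Im(\psi\cos\gamma)\big)^2+\big(\Im(\psi\sin\gamma)\big)^2.
$$
Thus $W$ is locally the Euclidean length of a harmonic vector function, so it is subharmonic in the interior of $\Omega$. Consider
$$
u_1=\Im\psi+\varepsilon W,\qquad u_2=\frac{\varepsilon^2}{32}|E|^{4/m}|C|.
$$
The function $u_1$ is subharmonic in the interior of $\Omega$, while $u_2$ is subharmonic in the whole open upper half-plane.

Let $\rho=\varepsilon|\Theta|^{-1/m}\in[\varepsilon,\infty]$. The set $\{\rho\le32\}$ lies in $\Omega$, because $\delta<(\varepsilon/32)^m$. On $\Omega$ we have $\rho=\varepsilon e^\kappa$ and $u_2=\rho^2|\psi|/32$. Hence
\begin{align*}
u_1&\ge(\varepsilon\sinh\kappa-1)|\psi|\ge2|\psi|=u_2&&\text{where }\rho=8,\\
u_1&\le(\varepsilon\cosh\kappa+1)|\psi|\le32|\psi|=u_2&&\text{where }\rho=32.
\end{align*}
We may therefore define a continuous function on the open upper half-plane by
$$
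u=\begin{cases}u_1,&\rho\le8,\\ \max\{u_1,u_2\},&8\le\rho\le32,\\ u_2,&\rho\ge32.\end{cases}
$$
It is subharmonic. Only points with $\rho=8$ or $\rho=32$ need checking. At such a point $u$ equals $u_1$ or $u_2$, respectively, and dominates that function nearby, so the sub-mean inequality holds.

On $\R$ the function $\psi$ is real and $\kappa=0$. So $u$ tends to $0$ at every real point other than the $t_k$. At infinity, $u=u_1=O(|z|^{-2})$. Near $t_k$ we have $\psi=a_k/(t_k-z)+O(1)$ and $\kappa=O(\Im z)$, so $W\le|\Im\psi|+O(1)$. It follows that the subharmonic function
$$
u(z)-\sum_k(a_k+\varepsilon|a_k|)\frac{\Im z}{|z-t_k|^2}
$$
is bounded above and tends to $0$ at all but finitely many boundary points. By Lindel\"of's maximum principle it is nonpositive. Taking $z=\ii\tau$, multiplying by $\tau$ and letting $\tau\to\infty$, we get $\sum_k(a_k+\varepsilon|a_k|)\ge0$. The same argument for the numbers $-\nu_k$ completes the proof of \eqref{eq_dual}.
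\end{proof}

\subsection{Semi-Definite Implies SOS}

The three lemmas combine to give our main theorem.

\begin{theorem}\label{thm_sos}
Let $m$ be even, let $M\ge\exp(100m^2)$ be a multiple of $m$, and let ${\bf h}\in\R^{Md+1}$ with $d\ge1$ arbitrary. If $\ten H_m$ is positive semi-definite, then $\ten H_M$ is SOS, and its form belongs to $\ten B$.

More precisely, there is a strong generating vector ${\bf s}$, with Hankel tensor $\ten S_M$ of order $M$, such that ${\bf s}+{\bf h}$ and ${\bf s}-{\bf h}$ are strong and
\begin{equation}\label{eq_main}
\ten H_M{\bf y}^M=2^{-5m}\,\ten S_M{\bf y}^M+\sum_jg_j({\bf a}_j^\top{\bf y},{\bf b}_j^\top{\bf y})^2
\end{equation}
for finitely many real vectors ${\bf a}_j,{\bf b}_j$ and real binary forms $g_j$ of degree $M/2$.
\end{theorem}

\begin{proof}
The form of a strong Hankel tensor of order $M$ is a sum of $M$th powers of linear forms, so it belongs to $\ten B$. It is therefore enough to prove \eqref{eq_main}. If ${\bf s}\pm{\bf h}$ are both strong, then so is their average ${\bf s}$. Let
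$$
\ten T=\{\ten H_M{\bf y}^M-\varepsilon\,\ten S_M{\bf y}^M:\ {\bf s}+{\bf h}\text{ and }{\bf s}-{\bf h}\text{ are strong}\}.
$$
This set is nonempty, since ${\bf s}$ may be a large multiple of a vector with positive definite Hankel matrix. It is closed and convex, since ${\bf s}\mapsto\ten S_M{\bf y}^M$ is linear and injective. We must show that it meets $\ten B$.

Suppose not. Every form in $\ten T$ is at most $\ten H_M{\bf y}^M$ pointwise. So the recession directions of $\ten T$ are nonpositive forms, while those of $\ten B$ are nonnegative. Disjoint nonempty closed convex sets with no common recession direction are strongly separated \cite[Corollary 11.4.1]{Rock}. Hence there is a linear functional $\Lambda$ with $\Lambda\ge0$ on $\ten B$ and $\Lambda\le-1$ on $\ten T$. The mean over the unit sphere is bounded above on $\ten T$. After adding a small positive multiple of it to $\Lambda$, we still have $\Lambda<0$ on $\ten T$, and $\Lambda$ satisfies the hypotheses of Lemma \ref{lem_root}.

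Let $F(t)=\Lambda(({\bf v}(t)^\top{\bf y})^M)$. By \eqref{eq_conv}, $\Lambda(\ten S_M{\bf y}^M)=L_{\bf s}(F)$ for every generating vector ${\bf s}$. By Lemmas \ref{lem_root} and \ref{lem_approx}, there is a positive $G\in P_{2N/m}$ with
$$
1-m\varepsilon\le(1+\varepsilon)^{-m/2}\le F/G^{m/2}\le(1-\varepsilon)^{-m/2}\le1+m\varepsilon\le2\quad\text{on }\R.
$$
If $R\in P_N$ and $|R|\le F$ on $\R$, then
$$
|F\pm\varepsilon R-G^{m/2}|\le(m+2)\varepsilon\,G^{m/2}\le2^{-4m}G^{m/2}.
$$
Lemma \ref{lem_dom} gives $L(F\pm\varepsilon R)\ge0$, that is, $|L(R)|\le L(F)/\varepsilon$.

The quotients $R/F$ with $R\in P_N$ are continuous on the compact space $\R\cup\{\infty\}$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\mu$ on that space with total variation $\|\mu\|\le L(F)/\varepsilon$ and $L(R)=\int(R/F)\,d\mu$ for all $R\in P_N$. Define ${\bf s}$ by $L_{\bf s}(R)=\int(R/F)\,d|\mu|$. The measures $|\mu|\pm\mu$ are nonnegative, so ${\bf s}\pm{\bf h}$ are strong. But
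$$
\Lambda(\ten H_M{\bf y}^M-\varepsilon\,\ten S_M{\bf y}^M)=L(F)-\varepsilon\|\mu\|\ge0,
$$
which contradicts $\Lambda<0$ on $\ten T$.
\end{proof}

Unless ${\bf h}$ is strong, two linear forms per square cannot be reduced to one. Indeed, if $\ten H_M{\bf y}^M$ is a sum of $M$th powers of linear forms, then the square flattening of $\ten H_M$ is positive semi-definite, and it contains $\ten H_2$ as a principal submatrix.

The theorem also has a quantified form, with a constant independent of both $M$ and $d$. Write $\lambda_{\min}$ and $\lambda_{\max}$ for the least and the greatest H-eigenvalue.

\begin{corollary}
In Theorem \ref{thm_sos} we have $2^{-5m}\ten S_M{\bf y}^M\le\ten H_M{\bf y}^M\le\ten S_M{\bf y}^M$ for all real ${\bf y}$, and
$$
2^{-5m}\lambda_{\min}(\ten S_M)\le\lambda_{\min}(\ten H_M)\le\lambda_{\min}(\ten S_M).
$$
The same inequalities hold for $\lambda_{\max}$.
\end{corollary}

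\begin{proof}
The lower bound on the form is \eqref{eq_main}, and the upper bound holds because ${\bf s}-{\bf h}$ is strong. By \cite[Theorem 5]{Qi05}, the extremal H-eigenvalues of a symmetric tensor of even order $M$ are the extreme values of its form on $\{\sum_iy_i^M=1\}$.
\end{proof}

Replacing ${\bf h}$ by $-{\bf h}$ gives the corresponding results for negative semi-definite tensors.

\section{The Third Inheritance Property Fails}

Ding, Qi and Wei \cite[Section 5]{DQW} conjectured that, for odd $m$ as well, $\ten H_{qm}$ has no negative H-eigenvalue whenever $\ten H_m$ has none. This already fails for $q=2$.

\begin{theorem}
Let $m\ge3$ be odd, and let ${\bf h}\in\R^{2m+1}$ have $h_m=1$ and all other entries zero. Then $\ten H_m$ has no negative H-eigenvalue, while $\ten H_{2m}$ has the H-eigenvalue $-\frac12\binom{2m}m$.
\end{theorem}

\begin{proof}
We have $\ten H_{2m}{\bf y}^{2m}=\binom{2m}my_0^my_1^m$, and $(1,-1)^\top$ is an H-eigenvector with the stated eigenvalue. The lower-order form is
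$$
p({\bf x})=\ten H_m{\bf x}^m=\sum_{j=0}^{(m-1)/2}\frac{m!}{j!\,j!\,(m-2j)!}(x_0x_2)^jx_1^{m-2j}.
$$
Let $\lambda\ne0$ be an H-eigenvalue with eigenvector ${\bf x}$. The identity $x_0\,\partial p/\partial x_0=x_2\,\partial p/\partial x_2$ gives $x_0^m=x_2^m$. So $x_0=x_2$, and $(x_0,x_1)\ne(0,0)$. Then
$$
m\lambda x_1^{m-1}=\frac{\partial p}{\partial x_1}=\sum_{j=0}^{(m-1)/2}\frac{m!}{j!\,j!\,(m-1-2j)!}x_0^{2j}x_1^{m-1-2j}>0,
$$
because all exponents are even and both $x_0^{m-1}$ and $x_1^{m-1}$ occur. Hence $\lambda>0$.
\end{proof}

For even $m$, Theorem \ref{thm_pd} holds from $q=2$ on, whereas our proof of Theorem \ref{thm_sos} needs a large $q$. We know of no example showing that this is necessary for the SOS property, and we close with a statement that we have not been able to prove.

\bigskip
\noindent{\bf Conjecture.} If $m$ is even and $\ten H_m$ is positive semi-definite, then $\ten H_{qm}$ is SOS for every $q\ge2$ such that $qm$ divides $N$.

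\end{document}
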